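# The hidden hierarchy in budget-limited multifidelity distribution learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Narayan proposed a multifidelity method for learning the distribution of a high-fidelity output under a sampling budget. Their theory replaces the customary model hierarchy by a regression hypothesis: the linear regression of the output on every subset of the low-fidelity models has an independent residual. We ask which ensembles of models satisfy this hypothesis, and we classify them. Apart from Gaussian blocks and irrelevant models, the outputs must be affine images of sums of independent variables over the subtrees of a rooted tree. In particular, bounded and pairwise correlated outputs must form a rescaled random walk.

The tree determines the cost of learning. We obtain an exact formula for the best variance of a linear unbiased estimator of the mean. The same formula gives the optimal 1-Wasserstein risk for the whole distribution over all adaptive policies, up to a factor that depends only on the shapes of the independent summands. An algorithm that knows only the costs attains this risk. Methods that exploit a single subset of models can miss it by an unbounded factor.

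## 1 Introduction

Multifidelity methods estimate statistics of an expensive simulation by combining a few of its runs with many runs of cheaper surrogates. For the mean, the theory is well developed. Multilevel and multifidelity Monte Carlo [8, 16] arrange the models in a sequence. Multilevel best linear unbiased estimators [17] allow arbitrary groups of models, at the price of a convex program with one variable per subset [4]. They are minimax among fixed designs when the covariance is known [3], and they can be combined with an adaptive pilot study [5].

Less is known about estimating a full distribution. The first methods relied on a hierarchy of discretizations [9]. Xu and Narayan [20] introduced an explore-then-commit algorithm, AETC-d, that needs no hierarchy as input. It regresses the high-fidelity output $Y$ on each subset $X_S$ of the surrogates, selects one subset, and simulates $Y$ as a fitted value plus an independently resampled residual. Its guarantees assume that the residual is independent of $X_S$ for every $S$. Han et al. [10] regarded these assumptions as often too stringent and developed a control variate method, cvMDL, that avoids them. It also commits to one subset.

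To our knowledge, it has not been asked what the hypothesis of [20] says about the models. It holds for all Gaussian vectors, but [20] also assumes bounded residuals, which excludes them. We study the following question.

> Which joint laws have an independent residual for every subset of regressors, and what is the best use of a budget when the law is of this kind?

### 1.1 Contributions of this paper

The hypothesis forces a hierarchy, and an efficient algorithm should find that hierarchy and use all of its worthwhile levels.

- We classify the joint laws that satisfy the hypothesis, under a mild condition on the law of $Y$ that cannot be dropped. With bounded residuals, each relevant model is, after rescaling, the sum of its children in a rooted tree and an independent innovation. (See Theorem 4.2 and Corollary 4.3.)
- We solve the sample allocation problem of [17] exactly on this class, in $O(n^2)$ operations for $n$ surrogates. (See Theorem 5.1.)
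- We prove a lower bound on the 1-Wasserstein risk of every adaptive policy, and give an algorithm that attains it up to a factor independent of the number of models, their variances and their costs. AETC-d and cvMDL admit no such guarantee. (See Theorems 5.3 and 5.4 and Corollary 6.1.)

The closest characterization theorem we know is due to Khatri and Rao [15]. They show that if *each* coordinate of a vector has a linear regression on *all* the others with an independent residual, then the vector is Gaussian, under mild conditions on the coefficients. Here one response is regressed on all subsets, and non-Gaussian solutions exist.

Our proof uses the Darmois–Skitovich theorem [12] and removes variables with independent residuals one at a time. That device is familiar from linear non-Gaussian causal discovery [19], where a representation by independent variables is assumed at the outset. Chains and trees with independent discrepancies are also postulated as priors in multifidelity Gaussian process modelling [14, 11]. Here both the representation and the tree are conclusions. Our estimator is a convolution of empirical laws, an idea used in [7, 18] and, with two factors, in [20].

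Section 2 states the problem and Section 3 collects tools. Section 4 proves the classification. Section 5 treats the budget problem, Section 6 gives examples, and Section 7 concludes.

## 2 Problem setup

### 2.1 Notation

Let $Y=X_0$ be the high-fidelity output and $X_1,\dots,X_n$ the low-fidelity outputs, all real-valued. One evaluation of $X_i$ has a known cost $c_i>0$. We write $[n]=\{1,\dots,n\}$ and $X_S=(X_i)_{i\in S}$. In Sections 2–4 the outputs are centered, which is no restriction.

The 1-Wasserstein distance is $W_1(\mu,\nu)=\int|F_\mu-F_\nu|$, where $F_\mu$ is the distribution function of $\mu$. For random variables, $W_1$ means the distance between their laws. It dominates the difference of the means and satisfies
$$W_1(\mu*\nu,\mu'*\nu')\le W_1(\mu,\mu')+W_1(\nu,\nu').\tag{1}$$

### 2.2 Linear regression

Let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product, $V_S$ the span of $X_S$, and $\Pi_S$ the orthogonal projection onto $V_S$. We omit braces around single indices. The regression residual is $\varepsilon_S=Y-\Pi_SY$.

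For $i\notin S$ and $D\in L^2$,
$$\Pi_{S\cup i}D=\Pi_SD+b\,(X_i-\Pi_SX_i),\qquad b=\frac{\langle D-\Pi_SD,X_i\rangle}{\|X_i-\Pi_SX_i\|^2},\tag{2}$$
and $b$ is the coefficient of $X_i$ in $\Pi_{S\cup i}D$.

The *correlation graph* on $[n]$ joins $i\ne l$ when $\langle X_i,X_l\rangle\neq0$. Paths and connectedness refer to this graph.

### 2.3 Assumptions

**Assumption 2.1.** For every $S\subseteq[n]$, the residual $\varepsilon_S$ and the vector $X_S$ are independent.

This combines Assumptions 2.1 and 2.2 of [20]. Call a random variable *regular* if its characteristic function is nonzero on a dense set. Every sub-exponential variable is regular, because its characteristic function is analytic.

**Assumption 2.2.** All outputs have finite variance, the covariance matrix of $X_{[n]}$ is invertible, and $Y$ is regular.

The classification needs nothing more. The Wasserstein bounds use one further assumption.

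**Assumption 2.3.** $Y$ is bounded, $X_{[n]}$ is sub-exponential, every nonzero element of $V_{[n]}$ has a bounded density, and $\varepsilon_{[n]}\ne0$.

Except for the nondegeneracy condition $\varepsilon_{[n]}\neq0$, all of this follows from the assumptions of [20]. Boundedness of $Y$ is the case $S=\emptyset$ of their bound on the residuals.

### 2.4 Algorithm overview

The algorithm has two phases.

- **Exploration.** A vanishing fraction of the budget buys joint samples of all models. Their covariance reveals the tree, and a dynamic program selects the models to use.
- **Exploitation.** Each selected model is regressed on the selected models immediately below it, with its own sample size. The empirical laws of the rescaled residuals are then convolved.

### 2.5 Main results

- **Theorem 4.2 and Corollary 4.3.** Assumption 2.1 holds if and only if the models form a hierarchy in the sense of Definition 4.1. In the bounded case, each relevant model is a multiple of $\sum_{j\preceq v}\xi_j$, where the $\xi_j$ are independent and $\preceq$ is the order of a rooted tree.
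- **Theorem 5.1.** With budget $B$, the least variance of a linear unbiased estimator of $\mathbb EY$ is $\Gamma^2/B$, up to rounding of sample sizes. The constant $\Gamma$ is given by (9).
- **Theorems 5.3 and 5.4.** The optimal local $W_1$ risk lies asymptotically between $\Gamma/(8\sqrt B)$ and $18\kappa^{1/4}M^{1/2}\Gamma/\sqrt B$. Here $\kappa$ and $M$ bound the fourth moments and densities of the standardized innovations.

## 3 Independence, empirical measures and related results

### 3.1 Independence of linear forms

**Lemma 3.1** (Darmois–Skitovich [12])**.** Let $\omega_1,\dots,\omega_k$ be independent. If $\sum a_j\omega_j$ and $\sum a'_j\omega_j$ are independent, then every $\omega_j$ with $a_ja'_j\ne0$ is Gaussian.

**Lemma 3.2.** If a sum of two independent variables is regular, then both are regular. Moreover, suppose that $\eta$ is regular and independent of $(D,X_S)$. If $D+\eta$ is independent of $X_S$, then so is $D$.

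*Proof.* The first claim holds because characteristic functions multiply. For the second, the hypotheses give
$$\mathbb Ee^{\mathrm it\eta}\left(\mathbb Ee^{\mathrm itD+\mathrm is\cdot X_S}-\mathbb Ee^{\mathrm itD}\,\mathbb Ee^{\mathrm is\cdot X_S}\right)=0.$$
The bracket vanishes for a dense set of $t$, and hence for all $t$. ∎

### 3.2 Regression along a path

**Lemma 3.3.** Let $D\in L^2$ and $A\subseteq C\subseteq[n]$. Let $i_1,\dots,i_k$ be a shortest path inside $C$ from $\{l\in C:\langle D,X_l\rangle\ne0\}$ to $A$. Then
$$\langle D-\Pi_{\{i_1,\dots,i_{k-1}\}}D,\;X_{i_k}\rangle\neq0 .$$
Equivalently, $X_{i_k}$ has a nonzero coefficient in $\Pi_{\{i_1,\dots,i_k\}}D$.

*Proof.* The equivalence is (2). We prove the claim for each initial segment $i_1,\dots,i_h$. It is clear for $h=1$. For $h\geq2$, minimality of the path makes $X_{i_h}$ orthogonal to $D,X_{i_1},\dots,X_{i_{h-2}}$. The inner product therefore equals $-b\langle X_{i_{h-1}},X_{i_h}\rangle$, where $b\ne0$ is the coefficient from the previous step. ∎

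### 3.3 Convolutions of empirical measures

The following inequality combines results of Rogozin and Ball; see [1, Proposition 2.2].

**Lemma 3.4.** If independent variables have bounded densities $p_1,\dots,p_k$, then the density $p$ of their sum satisfies $\|p\|_\infty^{-2}\ge\frac12\sum_j\|p_j\|_\infty^{-2}$.

As in [2, 20], put $J_1(\nu)=\int\sqrt{F_\nu(1-F_\nu)}$. An empirical measure of size $N$ satisfies $\mathbb EW_1(\widehat\nu,\nu)\le J_1(\nu)/\sqrt N$. If $\nu$ has variance $s^2$ and kurtosis at most $\kappa$, Markov's inequality gives
$$J_1(\nu)\le\int\min\{\tfrac12,\sqrt\kappa s^2y^{-2}\}\,dy=\sqrt8\,\kappa^{1/4}s.\tag{3}$$
If a probability density $q$ has second moment at most $a^2$, Cauchy–Schwarz with weight $1+y^2/a^2$ gives
$$\int\sqrt q\le\sqrt{2\pi a}.\tag{4}$$

Repeated use of (1) adds the errors of the factors in a convolution. The next lemma shows that they can instead be added in quadrature.

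**Lemma 3.5.** Let $\kappa\ge3$ and $M\ge1$. Let $\zeta_0,\dots,\zeta_k$ be independent, with laws $\nu_v$, variances $s_v^2>0$ and kurtosis at most $\kappa$. Suppose that every nonempty subsum of $\zeta_1,\dots,\zeta_k$ has a density bounded by $\sqrt2M$ divided by its standard deviation. Let $\widehat\nu_v$ be independent empirical measures of sizes $N_v$. Then
$$\mathbb EW_1(*_v\widehat\nu_v,*_v\nu_v)\le5\kappa^{1/4}M^{1/2}\Big(\sum_v\frac{s_v^2}{N_v}\Big)^{1/2}+\frac{3\kappa^{1/4}(\sum_vs_v^2)^{1/2}}{\min_vN_v}.$$

*Proof.* Center the variables. By (1) and (3), we may remove the factor $v=0$ at a cost of $\sqrt8\kappa^{1/4}s_0/\sqrt{N_0}$. Let $F$ and $\widehat F$ be the distribution functions of the remaining convolutions, and put $\tau^2=\sum_{v\ge1}s_v^2$.

Let $h_A(y)$, for $\emptyset\neq A\subseteq[k]$, be the Hoeffding components of $\mathbf 1\{\zeta_1+\dots+\zeta_k\le y\}$. Their squared $L^2$ norms sum to $F(y)(1-F(y))$. The estimator $\widehat F(y)$ is unbiased, and
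$$\operatorname{Var}\widehat F(y)=\sum_A\frac{\|h_A(y)\|^2}{\prod_{v\in A}N_v}\le\sum_{v\ge1}\frac{\|h_v(y)\|^2}{N_v}+\frac{F(y)(1-F(y))}{\min_vN_v^2}.$$
We must integrate the square root. By (3), the last term contributes at most the remainder in the statement.

Let $F_{-v}$ be the distribution function of $\sum_{w\ge1,\,w\ne v}\zeta_w$, so that $\|h_v(y)\|^2=\operatorname{Var}F_{-v}(y-\zeta_v)$. At most one $v\geq1$ has $s_v^2>\tau^2/2$. For it, Minkowski's inequality gives $\int\|h_v(y)\|\,dy\le J_1(\nu_v)\le\sqrt8\kappa^{1/4}s_v$.

For every other $v$, the density $p_{-v}$ of $F_{-v}$ is at most $2M/\tau$. Hence
$$\|h_v(y)\|^2\le\mathbb E\big(F_{-v}(y-\zeta_v)-F_{-v}(y)\big)^2\le\frac{2M}\tau s_v^2q_v(y),$$
where
$$q_v(y)=s_v^{-2}\,\mathbb E\Big[\zeta_v^2\int_0^1p_{-v}(y-t\zeta_v)\,dt\Big].$$
This is a probability density with second moment $\tau^2-s_v^2+\mathbb E\zeta_v^4/(3s_v^2)\le\kappa\tau^2/3$. Apply (4) to the mixture of the $q_v$ with weights proportional to $s_v^2/N_v$. These indices then contribute at most
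$$\sqrt{4\pi M}\,(\kappa/3)^{1/4}\Big(\sum s_v^2/N_v\Big)^{1/2},$$
where the sum runs over them only.

Each of the three groups of indices has a prefactor at most $\sqrt8\kappa^{1/4}M^{1/2}$. Cauchy–Schwarz and $\sqrt{24}<5$ finish the proof. ∎

We also need a standard first-order expansion.

**Lemma 3.6.** If $U$ has a density, then as $t\downarrow0$,
$$t^{-1}W_1(U+tD,U)\to\mathbb E\big|\mathbb E[D\mid U]\big|,$$
uniformly for $D$ in compact subsets of $L^1$.

*Proof.* Both sides are 1-Lipschitz in $D\in L^1$, so it suffices to treat a fixed simple variable $D=\sum_ka_k\mathbf 1_{E_k}$, where the $E_k$ form a partition. Let $p_k$ be the density of $\mathbb P(U\in\cdot\,,E_k)$. Then
$$t^{-1}\big(\mathbb P(U\le y)-\mathbb P(U+tD\le y)\big)=\sum_kt^{-1}\int_{y-ta_k}^yp_k\;\longrightarrow\;\sum_ka_kp_k(y)$$
in $L^1(dy)$. The limit is $\mathbb E[D\mid U=y]$ times the density of $U$. ∎

## 4 Structure of models with independent residuals

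### 4.1 Classification

**Definition 4.1.** A centered variable $U$ *heads a hierarchy on* $J\subseteq[n]$ if $J$ can be partitioned into a possibly empty set $I$ and blocks $C_1,\dots,C_k$, with $k\ge0$, such that
$$U=U_1+\dots+U_k+\xi,\qquad 0\neq U_l\in V_{C_l},$$
where $\xi,X_I,X_{C_1},\dots,X_{C_k}$ are independent and each block satisfies one of the following.

- **(G)** The vector $X_{C_l}$ is Gaussian.
- **(T)** $U_l$ is a multiple of $X_r$ for some $r\in C_l$, and $U_l$ heads a hierarchy on $C_l\setminus r$.

The definition is recursive in $|J|$. Every centered variable heads a hierarchy on the empty set.

**Theorem 4.2.** Under Assumption 2.2, Assumption 2.1 holds if and only if $Y$ heads a hierarchy on $[n]$.

*Proof.* Both directions use induction on $n$. If $Y$ heads a hierarchy, then
$$\varepsilon_S=\xi+\sum_l(U_l-\Pi_{S\cap C_l}U_l).$$
The $l$-th summand is a function of $X_{C_l}$ that is independent of $X_{S\cap C_l}$. In case (G) this follows from orthogonality. In case (T), the summand vanishes if $r\in S$, and the induction hypothesis applies otherwise. Independence of the blocks now gives Assumption 2.1.

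For the converse, suppose Assumption 2.1 holds. Each $\varepsilon_S$ is an independent summand of $Y$, so it is regular. Call a connected component $C$ of the correlation graph *active* if $\Pi_CY\neq0$.

**Step 1: the active components are spanned by independent variables.**

Start with $R=[n]$. Whenever there is $j\in R$ such that
$$\omega_j:=X_j-\Pi_{R\setminus j}X_j$$
is independent of $X_{R\setminus j}$, delete $j$ from $R$. From now on, $R$ denotes the set left when no deletion is possible. Put $\omega_0=\varepsilon_{[n]}$.

By construction, $\omega_0$, the $\omega_j$ with $j\in[n]\setminus R$, and the vector $X_R$ are mutually independent. Together they span the same space as $Y,X_1,\dots,X_n$. Thus, for every $D$ in that space, $D-\Pi_RD$ is a linear form in the $\omega_j$ and is independent of $X_R$.

We claim that
$$\Pi_R\varepsilon_S=0\qquad\text{whenever } R\setminus S=\{j\}.\tag{5}$$
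Indeed, $\Pi_R\varepsilon_S$ is orthogonal to $V_{R\setminus j}$, so it is a multiple of $X_j-\Pi_{R\setminus j}X_j$. Apply Lemma 3.2 with $\eta=\varepsilon_S-\Pi_R\varepsilon_S$. It shows that $\Pi_R\varepsilon_S$ is independent of $X_{R\setminus j}$. Since $j$ cannot be deleted, the multiple is zero.

Taking $S=R\setminus j$ in (5) shows that every coefficient of $\Pi_RY$ vanishes. Hence $Y\perp V_R$.

Suppose that an active component meets $R$. Inside it, take a shortest path from $\{l:\langle Y,X_l\rangle\ne0\}$ to $\{l:\Pi_RX_l\ne0\}$. Let $i$ be its last vertex and $L$ the set of its other vertices. Both $Y$ and $V_L$ are orthogonal to $V_R$, while $X_i$ is correlated with $Y$ or with an element of $V_L$. Therefore $i\notin R$.

Choose $j\in R$ with a nonzero coefficient in $\Pi_RX_i$, and put $S=L\cup(R\setminus j)$. Then $\varepsilon_S=\varepsilon_L\perp V_R$. By (2) and Lemma 3.3,
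$$\varepsilon_{S\cup i}=\varepsilon_L-b\,(X_i-\Pi_LX_i-\Pi_{R\setminus j}X_i),\qquad b\ne0.$$
It follows that $\Pi_R\varepsilon_{S\cup i}=-b(\Pi_RX_i-\Pi_{R\setminus j}X_i)\neq0$, contradicting (5). So no active component meets $R$.

Different components span orthogonal spaces, so each $\omega_j$ with $j\neq0$ lies in the span of the component of $j$. Thus $(\omega_j)_{j\in C}$ is a basis of $V_C$ for every active $C$.

Let $C_1,\dots,C_k$ be the active components and $I$ the union of the others. The space $V_I$ is spanned by $X_R$ and $(\omega_j)_{j\in I\setminus R}$. We conclude that $\omega_0,X_I,X_{C_1},\dots,X_{C_k}$ are independent, and that $Y=\sum_l\Pi_{C_l}Y+\omega_0$.

**Step 2: in a non-Gaussian active component, one model determines the regression.**

Let $C$ be active with $X_C$ not Gaussian. Then some $\omega=\omega_j$ with $j\in C$ is not Gaussian. The set
$$A=\{i\in C:\langle X_i,\omega\rangle\ne0\}$$
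is nonempty. If $S\subseteq C$ contains $i\in A$, then $\varepsilon_S$ and $X_i$ are independent linear forms in the variables $\omega_l$. By Lemma 3.1, $\omega$ does not occur in $\varepsilon_S$. That is,
$$\langle\Pi_SY,\omega\rangle=\langle Y,\omega\rangle\qquad\text{whenever }S\subseteq C\text{ meets }A.\tag{6}$$
We draw three consequences.

*(a) If $S\subseteq C$ is connected and $S\cap A=\{i\}$, then $\Pi_SY=\Pi_iY$.*

Otherwise $D=Y-\Pi_iY$ has $\Pi_SD\ne0$. Lemma 3.3 then gives a path $S'\subseteq S$ ending at $i$ such that $X_i$ has a nonzero coefficient in $\Pi_{S'}D=\Pi_{S'}Y-\Pi_iY$. The other variables on the path are orthogonal to $\omega$, so $\langle\Pi_{S'}D,\omega\rangle\ne0$. This contradicts (6).

*(b) We have $\langle Y,\omega\rangle\ne0$, and $\Pi_iY\ne0$ for all $i\in A$.*

Take a shortest path $S$ from $\{l\in C:\langle Y,X_l\rangle\neq0\}$ to $A$, ending at $i$. By (a), $\Pi_iY=\Pi_SY\ne0$. Now (6) gives both claims.

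*(c) If $G\subseteq C\setminus A$ and $i,l\in A$ are distinct, then $\Pi_{G\cup\{i,l\}}Y$ equals $\Pi_{G\cup i}Y$ or $\Pi_{G\cup l}Y$.*

Subtract $\Pi_GY$ from these three projections and call the results $z,z_i,z_l$. By (6) and (b), they have the same nonzero inner product with $\omega$. In particular, $z_i$ and $z_l$ are nonzero multiples of $X_i-\Pi_GX_i$ and $X_l-\Pi_GX_l$. So they are linearly independent, and $z=\alpha z_i+(1-\alpha)z_l$ for some $\alpha$. The relations $z-z_i\perp z_i$ and $z-z_l\perp z_l$ read
$$(1-\alpha)\langle z_l-z_i,z_i\rangle=0,\qquad\alpha\langle z_l-z_i,z_l\rangle=0.$$
If $\alpha\notin\{0,1\}$, they force $z_i=z_l$, which is impossible. This proves (c).

Now choose $r\in A$ maximizing $\|\Pi_rY\|$, and put $D=Y-\Pi_rY$. Let $i\in A\setminus r$. By (c) with $G=\emptyset$, we have $\|\Pi_{\{i,r\}}Y\|\le\|\Pi_rY\|$, and so $\Pi_{\{i,r\}}Y=\Pi_rY$. Also $\Pi_iY\ne\Pi_rY$, by (b) and linear independence. Thus
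$$D\perp V_A,\qquad\|\Pi_iY\|<\|\Pi_rY\|\quad(i\in A\setminus r).\tag{7}$$

Let $G$ be a connected component of $C\setminus A$. We show that $G$ is adjacent to $r$. If not, then $V_G\perp X_r$, and $G$ is adjacent to some $i\in A\setminus r$. By (a), $\Pi_{G\cup i}Y=\Pi_iY$. Hence $\Pi_GY=\Pi_G\Pi_iY$, which is nonzero by (b) and adjacency. The strict inequality in (7) leaves only one alternative in (c):
$$\Pi_{G\cup\{i,r\}}Y=\Pi_{G\cup r}Y=\Pi_rY+\Pi_GY.$$
So both $D-\Pi_GY$ and $D$ are orthogonal to $X_i$. This gives $0=\langle\Pi_GY,\Pi_iY\rangle=\|\Pi_GY\|^2$, a contradiction.

Therefore $G\cup r$ is connected, and (a) gives $D\perp V_G$. This holds for every $G$, so with (7) we obtain $\Pi_CY=\Pi_rY$.

**Step 3: recursion.**

Put $U=\Pi_CY=\Pi_rY$. It is an independent summand of $Y$, so it is regular. For $S\subseteq C\setminus r$,
$$\varepsilon_S=(U-\Pi_SU)+\varepsilon_C,$$
and $\varepsilon_C$ is regular and independent of $X_C$. By Lemma 3.2, $U-\Pi_SU$ is independent of $X_S$. The induction hypothesis shows that $U$ heads a hierarchy on $C\setminus r$. Every active component therefore satisfies (G) or (T). ∎

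### 4.2 Bounded residuals

In a rooted tree, write $j\preceq v$ if $j$ is $v$ or a descendant of $v$.

**Corollary 4.3.** Suppose Assumptions 2.1 and 2.2 hold and the residuals $\varepsilon_{\{i\}}$, $i\in[n]$, are bounded. (They are bounded whenever $Y$ is.) Then there are a tree with root $0$ on a set $T\subseteq\{0,\dots,n\}$, nonzero numbers $b_v$ with $b_0=1$, and independent centered variables $(\xi_j)_{j\in T}$ such that
$$Z_v:=b_v(X_v-\mathbb EX_v)=\sum_{j\preceq v}\xi_j\qquad(v\in T).\tag{8}$$
The vector of models outside $T$ is independent of $(\xi_j)_{j\in T}$. Conversely, every ensemble of this form satisfies Assumption 2.1.

*Proof.* Unfold Definition 4.1. Suppose a Gaussian block $C$ with $|C|\geq2$ appears at some depth, with summand $U_C$. Then $Y-U_C$ is independent of $X_C$. Choose $i\in C$ such that $X_i$ is not proportional to $U_C$. The residual $\varepsilon_{\{i\}}$ has the nondegenerate Gaussian variable $U_C-\Pi_iU_C$ as an independent summand, so it is unbounded.

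Hence every Gaussian block is a singleton, and singletons also satisfy (T). Make the index $r$ of each block a child of the model heading that level. This gives (8). The converse follows as in the first paragraph of the proof of Theorem 4.2. ∎

**Remark 4.4.** Let $t_v=\operatorname{Var}Z_v=\operatorname{Cov}(Y,X_v)^2/\operatorname{Var}X_v$. The tree can be read from the covariance matrix:

- $T$ consists of the models correlated with $Y$.
- Two models in $T$ are comparable exactly when they are correlated.
- Of two distinct comparable surrogates, the lower has the smaller $t_v$.

For $i\prec l$, the correlations satisfy $\rho_{0i}=\rho_{0l}\rho_{li}$, which can be tested on pilot data. If no two outputs are uncorrelated, the tree is a chain and the $Z_v$ form a random walk. No ordering of the costs is implied.

## 5 Algorithm

In this section Assumptions 2.1–2.3 hold, and the outputs need not be centered. We use the representation (8) and put $\sigma_j^2=\operatorname{Var}\xi_j>0$. The innovations are bounded, since they are independent summands of $Y$.

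### 5.1 Optimal allocation on the tree

For $v\in K\subseteq T$, let $\operatorname{ch}_K(v)$ be the set of maximal elements of $K$ strictly below $v$. Put
$$\eta_{K,v}=Z_v-\sum_{w\in\operatorname{ch}_K(v)}Z_w,\qquad s_{K,v}^2=\operatorname{Var}\eta_{K,v}=t_v-\sum_{w\in\operatorname{ch}_K(v)}t_w.$$
The variable $\eta_{K,v}$ is the sum of the $\xi_j$ over the *cell* of $v$, which consists of those $j$ whose path to the root first meets $K$ at $v$. The cells are disjoint, so these variables are independent. If $0\in K$, they sum to $Z_0$. Define
$$\Gamma=\min_{0\in K\subseteq T}\ \sum_{v\in K}\sqrt{c_v}\,s_{K,v}.\tag{9}$$

A *linear unbiased estimator* has the form $\sum_\ell\sum_{i\in S_\ell}a_{i,\ell}X_{i,\ell}$. Here $\ell$ indexes independent inputs, the sets and coefficients are deterministic, and $\sum_\ell a_{i,\ell}=\mathbf 1\{i=0\}$. Its cost is $\sum_\ell\sum_{i\in S_\ell}c_i$.

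**Theorem 5.1.**

1. A minimizer $K$ of (9) can be computed in $O(n^2)$ operations.
2. For any minimizer, the numbers $n_v=s_{K,v}/\sqrt{c_v}$ satisfy $n_w\ge2n_v$ whenever $w\in\operatorname{ch}_K(v)$.
3. Every linear unbiased estimator of cost at most $B$ has variance at least $\Gamma^2/B$. Up to rounding of sample sizes, equality is attained.

*Proof.* (1) Working from the leaves upward, define
$$\psi_v(z)=\sigma_v^2z+\sum_{w\in\operatorname{ch}_T(v)}\min\{\psi_w(z),d_w\},\qquad d_v=\min_{z>0}\{c_v/z+\psi_v(z)\}.$$
Unfolding the recursion gives
$$\psi_v(z)=\min_{\mathcal A}\Big\{z\Big(t_v-\sum_{w\in\mathcal A}t_w\Big)+\sum_{w\in\mathcal A}d_w\Big\},$$
where $\mathcal A$ ranges over the antichains strictly below $v$. Since $\min_z(c/z+s^2z)=2\sqrt c\,s$, induction shows that $d_0=2\Gamma$, and backtracking yields $K$. Each $\psi_v$ is piecewise linear with at most $n+1$ pieces. Thus each vertex and each edge takes $O(n)$ operations.

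(2) Drop $K$ from the subscripts. Removing $w$ from $K$ merges its cell into that of $v$. Minimality gives
$$\sqrt{c_v}s_v+\sqrt{c_w}s_w\le\sqrt{c_v(s_v^2+s_w^2)}\le\sqrt{c_v}s_v+\frac{s_w^2}{2n_v},$$
which implies $n_w\ge2n_v$.

(3) Evaluate each $v\in K$ on the first $N_v=Bn_v/\Gamma$ inputs, at total cost $B$. By part 2 we can form
$$\sum_{v\in K}\frac1{N_v}\sum_{\ell\le N_v}\Big(b_vX_{v,\ell}-\sum_{w\in\operatorname{ch}_K(v)}b_wX_{w,\ell}\Big).$$
This estimator is unbiased and has variance $\sum_vs_v^2/N_v=\Gamma^2/B$.

For the lower bound we construct a dual certificate, in the manner of Elfving [6]. The function $\psi_v$ increases strictly from $0$ to $\infty$. Put $z_v=\psi_v^{-1}(d_v)$ and $z_{jv}=\min\{z_w:j\preceq w\preceq v\}$. By induction,
$$\min\{\psi_v(z),d_v\}=\psi_v(\min\{z,z_v\})=\sum_{j\preceq v}\sigma_j^2\min\{z,z_{jv}\}.$$
Hence $d_v=\sum_{j\preceq v}\sigma_j^2z_{jv}$, and for every $z>0$,
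$$\sum_{j\preceq v}\sigma_j^2(z_{jv}-z)_+=(d_v-\psi_v(z))_+\le c_v/z.\tag{10}$$

Let $E=\frac12\sum_jz_{j0}\xi_j$, so that $\operatorname{Cov}(E,Y)=\Gamma$. For $v\in S\subseteq T$, use (10) and $z_{j0}\le z_{jv}$ on the cell of $v$. This gives
$$0\le2\operatorname{Cov}(E,\eta_{S,v})\le s_{S,v}^2z+c_v/z\qquad(z>0),$$
and so $\operatorname{Cov}(E,\eta_{S,v})\le\sqrt{c_v}\,s_{S,v}$.

The $\eta_{S,v}$ form an orthogonal basis of the span of $(Z_v)_{v\in S}$, and the models outside $T$ are independent of all innovations. Consequently, for any $S\subseteq\{0,\dots,n\}$ and any linear form $H$ in $X_S$,
$$\operatorname{Cov}(E,H)^2\le\operatorname{Var}H\cdot\sum_{i\in S}c_i.$$
Apply this to $H_\ell=\sum_{i\in S_\ell}a_{i,\ell}X_i$. These forms sum to $Y$, so Cauchy–Schwarz gives
$$\Gamma=\sum_\ell\operatorname{Cov}(E,H_\ell)\le\Big(B\sum_\ell\operatorname{Var}H_\ell\Big)^{1/2}.$$
The last sum is the variance of the estimator. ∎

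The proof uses only (8) and $\sigma_j>0$. On a chain, the estimator and its variance are those of multifidelity Monte Carlo [16]. Theorem 5.1 adds that no other grouping of the models does better there.

### 5.2 An adaptive algorithm

**Algorithm 1** (tree-based explore-then-commit)

*Input:* samplers for $X_0,\dots,X_n$, their costs, and the budget $B$.

1. Draw $m=\lceil\sqrt B\rceil$ joint samples, with sample covariance $\widehat\Sigma$. Put $\widehat t_i=\widehat\Sigma_{0i}^2/\widehat\Sigma_{ii}$.
2. Keep the indices with $|\widehat\Sigma_{0i}|>m^{-1/4}$. Among them, declare $i\prec l$ if $|\widehat\Sigma_{il}|>m^{-1/4}$ and $\widehat t_i<\widehat t_l$.
3. Solve (9) for this tree and the values $\widehat t_i$, obtaining $K$, $\widehat s_v$ and $\widehat\Gamma$. With $B'=B-m\sum_ic_i$, put
$$N_v=\big\lfloor B'\widehat s_v/(3\widehat\Gamma\sqrt{c_v})\big\rfloor.$$
4. For each $v\in K$, draw two fresh batches, each of $N_v$ joint samples of $X_v$ and $X_{\operatorname{ch}_K(v)}$.
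5. On the first batch, regress $X_v$ on $X_{\operatorname{ch}_K(v)}$ with an intercept, obtaining slopes $\widehat\gamma_w$. Put $\widehat b_0=1$ and $\widehat b_w=\widehat\gamma_w\widehat b_v$ for $w\in\operatorname{ch}_K(v)$.
6. On the second batch, form the empirical law $\widehat\nu_v$ of $\widehat b_vX_v-\sum_{w\in\operatorname{ch}_K(v)}\widehat b_wX_w$.

*Output:* the convolution $*_{v\in K}\widehat\nu_v$, with its values clipped to $[-B,B]$.

If a step is unaffordable or undefined, or step 2 does not give a tree rooted at $0$ with positive estimated innovation variances, output the point mass at $0$.

By Theorem 5.1(2), applied to the estimated variances, step 4 costs at most $2\cdot\frac32\cdot B'/3=B'$. To sample the output, add one random atom from each $\widehat\nu_v$ and clip. This needs no further model evaluations.

### 5.3 Asymptotic performance: lower and upper bounds

A *policy* $\pi$ repeatedly chooses a model $i$ and an input $\ell$, pays $c_i$, and observes $X_{i,\ell}$. Its choices may be randomized and may depend on all past observations, including those at the same input. It spends at most $B$ and returns a probability measure $\widehat\mu$.

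A policy could guess one particular law correctly, so we measure risk over a shrinking neighborhood of the true law $\mathsf P$. Let $\mathcal N_B$ consist of the laws obtained by reweighting each $\xi_j$ by a density with values in $[1-B^{-1/4},1+B^{-1/4}]$. The tree, the affine maps in (8) and the models outside $T$ are left unchanged. For $B>1$, these laws satisfy Assumptions 2.1–2.3. With $\mu_{\mathsf Q}$ the law of $Y$ under $\mathsf Q$, put
$$\mathcal R_B(\pi)=\sqrt B\sup_{\mathsf Q\in\mathcal N_B}\mathbb E_{\mathsf Q}W_1(\widehat\mu,\mu_{\mathsf Q}).$$

The lower bounds use Le Cam's two-point method in the following form. Let $m_j$ be the number of inputs at which $\pi$ evaluates some model $v\succeq j$.

**Lemma 5.2.** Fix $\theta_j\ge0$ and $h>0$. For all sufficiently large $B$ and every policy,
$$\mathcal R_B(\pi)\ge\frac12\Big(\sum_j\theta_j\sigma_j^2\Big)\Big[\mathsf P\Big(\sum_j\theta_j^2\sigma_j^2m_j\le hB\Big)-\frac12\sqrt{e^h-1}\Big].$$

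*Proof.* Let $\mathsf Q$ have density $\prod_j(1+\theta_j\xi_j/\sqrt B)$ with respect to $\mathsf P$. The innovations are bounded, so $\mathsf Q\in\mathcal N_B$ for large $B$. The means of $Y$ under the two laws differ by $\Delta=B^{-1/2}\sum_j\theta_j\sigma_j^2$.

Let $\mathcal G$ be the event in the statement. Halt the policy just before any query that would violate its inequality, so that $\mathcal G$ is the event that no such halt occurs. When $(v,\ell)$ is queried, add all $\xi_{j,\ell}$ with $j\preceq v$ to the transcript.

The likelihood ratio $\mathcal L$ of this transcript is the product of $1+\theta_j\xi_{j,\ell}/\sqrt B$ over the revealed pairs. Each newly revealed variable is independent of the past. So $\mathcal L^2$, divided by the product of $1+\theta_j^2\sigma_j^2/B$ over the same pairs, has $\mathsf P$-mean one. Therefore $\mathbb E_{\mathsf P}\mathcal L^2\le e^h$, and
$$\mathbb E_{\mathsf P}(1-\mathcal L)_+=\tfrac12\mathbb E_{\mathsf P}|\mathcal L-1|\le\tfrac12\sqrt{e^h-1}.$$

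By the triangle inequality, $W_1(\widehat\mu,\mu_{\mathsf P})+W_1(\widehat\mu,\mu_{\mathsf Q})\ge\Delta$. The two risks thus sum to at least
$$\Delta\,\mathbb E_{\mathsf P}[\min\{1,\mathcal L\}\mathbf 1_{\mathcal G}]\ge\Delta\big(\mathsf P(\mathcal G)-\tfrac12\sqrt{e^h-1}\big).\qquad∎$$

**Theorem 5.3.** For all sufficiently large $B$, every policy has $\mathcal R_B(\pi)\ge\Gamma/8$. This holds even if the policy knows the tree and the coefficients $b_v$.

*Proof.* Over $x\in[0,\infty)^T$, minimize
$$\sum_vc_vx_v+\sum_j\sigma_j^2/y_j,\qquad y_j=\sum_{v\succeq j}x_v.$$
A minimizer exists and has $x_0>0$. Optimality under scaling makes the two sums equal, say to $\Lambda$. Optimality under increasing $x_v$ gives $\sum_{j\preceq v}\sigma_j^2/y_j^2\le c_v$.

Take $\theta_j=1/y_j$. A query of model $v$ increases $\sum_j\theta_j^2\sigma_j^2m_j$ by at most $c_v$, so this sum never exceeds $B$. Lemma 5.2 with $h=1$ gives $\mathcal R_B(\pi)\ge0.172\Lambda$.

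To compare $\Lambda$ with $\Gamma$, we use a randomly shifted geometric grid, a device from online algorithms [13]. Let $u$ be uniform on $[0,1]$, and let $y_j'$ be the largest point of $\{e^{k+u}:k\in\mathbb Z\}$ not exceeding $y_j$. Let $K$ consist of those $v$ for which $(y_v-x_v,y_v]$ contains a grid point. Then $0\in K$, and $y'_j=y'_v$ throughout the cell of each $v\in K$. By Cauchy–Schwarz,
$$\Gamma\le\Big(\sum_{v\in K}c_vy_v'\Big)^{1/2}\Big(\sum_j\sigma_j^2/y_j'\Big)^{1/2}.$$

The grid has intensity $dy/y$, so the expected sum of its points in an interval is the length of that interval. The first sum therefore has mean at most $\Lambda$. Since $\mathbb E[y_j/y'_j]=e-1$, the second has mean $(e-1)\Lambda$. Hence $\Gamma\le\sqrt{e-1}\,\Lambda$. Finally, $0.172/\sqrt{e-1}>1/8$. ∎

For $j\neq0$, the innovation $\xi_j$ is a nonzero linear form in the centered surrogates, so it has a bounded density $p_j$. Define
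$$\kappa=\max\Big\{3,\max_j\mathbb E\xi_j^4/\sigma_j^4\Big\},\qquad M=\max\Big\{1,\max_{j\ne0}\sigma_j\|p_j\|_\infty\Big\}.$$
These numbers do not change when innovations are rescaled. For uniform innovations, $\kappa=3$ and $M=1$.

**Theorem 5.4.** Algorithm 1 satisfies
$$\limsup_{B\to\infty}\mathcal R_B\le18\,\kappa^{1/4}M^{1/2}\,\Gamma.$$

The proof is in Appendix A. The main point is that neither the number of factors nor the number of estimated slopes enters the constant. For comparison, the exploration bound in [20, Lemma 4.1] carries a factor $\sqrt{|S|+1}$.

## 6 Examples

### 6.1 The cost of exploiting one subset

Call a policy *single-subset* if it evaluates all models on some inputs, and one subset $S\subseteq[n]$ on all the other inputs it uses. The subset and the sample sizes may depend on the data. Both AETC-d [20] and cvMDL [10] sample in this way.

**Corollary 6.1.** Let $0<a<1$. Take the chain $2\prec1\prec0$ with uniform innovations and
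$$(\sigma_0^2,\sigma_1^2,\sigma_2^2)=(a^2,a,1),\qquad(c_0,c_1,c_2)=(1,a,a^2).$$
Algorithm 1 has $\limsup\mathcal R_B\le72a$. Every single-subset policy, with any final estimator, has $\liminf\mathcal R_B\ge\sqrt a/18$.

*Proof.* Taking $K=T$ gives $\Gamma\le3a$, and Theorem 5.4 gives the first claim.

For a single-subset policy, $1\in S$ implies $m_2\le B/a$, and $1\notin S$ implies $m_1\le B$. One of these two cases has probability at least $1/2$. In the first case take $\theta_2=\sqrt a/2$, and in the second take $\theta_1=1/(2\sqrt a)$. Set the other $\theta_j$ to zero. Lemma 5.2 with $h=1/4$ gives
$$\mathcal R_B\ge\frac{\sqrt a}{8}\Big(1-\sqrt{e^{1/4}-1}\Big)>\frac{\sqrt a}{18}.\qquad∎$$

Thus, with only two surrogates, single-subset policies can need a budget larger by a factor of order $1/a$.

### 6.2 Ishigami function

The one test case in [20] that satisfies the regression hypothesis exactly (their Section 6.1.1) is a chain, as Corollary 4.3 requires. Its innovation variances are approximately $(0.00133,\,0.3125,\,10.84)$, and its costs are $(1,\,0.05,\,0.001)$. The sum in (9) takes the following values.

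| $K$ | $\{0\}$ | $\{0,1\}$ | $\{0,2\}$ | $\{0,1,2\}$ |
|---|---|---|---|---|
| $\sum_v\sqrt{c_v}\,s_{K,v}$ | 3.34 | 0.783 | 0.664 | 0.266 |

For the mean, using all three levels reduces the required budget by a factor of about six compared with the better two-level choice. Theorem 5.4 does not cover this example, because the difference of its two surrogates has an unbounded density.

### 6.3 The hypotheses of the classification

Independence cannot be weakened to linearity of the conditional means. The uniform law on an ellipsoid is bounded, has linear conditional means, and can have any nonsingular covariance matrix.

Regularity of $Y$ cannot be dropped either. Let $p(x)\propto(\sin(x/4)/x)^4$. This density has finite variance, and its characteristic function $\phi$ vanishes outside $[-1,1]$. Give $(X_1,X_2)$ the density
$$p(x_1)p(x_2)(1+\sin2x_1\sin2x_2),$$
and put $Y=X_1+X_2+\xi$, with $\xi\sim p$ independent of the pair.

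The characteristic function of $(X_1,X_2)$ equals $\phi(s)\phi(t)$ whenever $|s|\le1$ or $|t|\le1$. It follows that $X_2+\xi$ is independent of $X_1$, and $X_1+\xi$ is independent of $X_2$. So Assumption 2.1 holds. But $X_1$ and $X_2$ are dependent and non-Gaussian, and both occur in $\Pi_{\{1,2\}}Y$. Hence $Y$ does not head a hierarchy.

## 7 Conclusions

The regression hypothesis of Xu and Narayan is equivalent to a hierarchy that the user need not know in advance. With bounded residuals, the hierarchy is a tree of independent increments and can be read from the covariance matrix. One computable quantity, $\Gamma$, then gives the exact cost of linear estimation of the mean. Up to shape constants, it also gives the cost of learning the whole distribution with any policy.

The classification concerns the hypothesis for all subsets. It does not say that AETC-d fails when only the selected subset is well specified. Our Wasserstein bounds are asymptotic in the budget, and we do not claim that their constants are sharp. The classification for vector-valued surrogates remains open.

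## Appendix A. Proof of Theorem 5.4

Fix any choice of $\mathsf Q_B\in\mathcal N_B$. Since $d\mathsf Q_B/d\mathsf P\to1$ uniformly, all moments converge to their values under $\mathsf P$. The shape constants under $\mathsf Q_B$ are at most $\kappa+o(1)$ and $M+o(1)$.

The loss is always $O(B)$, so we may discard events of probability $O(B^{-2})$, which we call *negligible*. For large $B$, clipping fixes $\mu_{\mathsf Q_B}$ and is 1-Lipschitz, so it cannot increase the loss.

**Exploration.** All moments are finite. By the Rosenthal and Markov inequalities, a sample covariance based on $N\ge\sqrt B$ observations has error at most $N^{-1/4}$ outside a negligible event.

By Remark 4.4, outside such an event the pilot recovers the tree. There are finitely many candidates for $K$, so for large $B$ the selected $K$ minimizes (9) for $\mathsf P$. Condition on such a pilot and drop $K$ from the subscripts. Then
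$$\mathcal E^2:=\sum_{v\in K}s_v^2/N_v=(3+o(1))\,\Gamma^2/B.\tag{11}$$

The convolution built in steps 5 and 6 is invariant under affine changes of the surrogates and equivariant under shifts of $Y$. We may therefore assume $X_v=Z_v$. Write $\widehat\gamma_w=1+\delta_w$.

Outside a negligible event, the sample covariance of the regressors in each first batch is $\operatorname{diag}(t_w)+o(1)$. Condition on such regressors. The error $\eta_v$ is independent of them, and different $v$ use independent batches. The usual least-squares formula shows that $\delta$ is centered, and that
$$\operatorname{Cov}(\delta)\le(1+o(1))\operatorname{diag}\Big(\frac{s_v^2}{N_vt_w}\Big)_{v\in K,\;w\in\operatorname{ch}(v)}\tag{12}$$
in the Loewner order. Also, $|\delta|\le B^{-1/5}$ outside a further negligible event.

**Sampling error.** Given $\delta$, the measures $\widehat\nu_v$ are independent empirical measures of the laws $\nu_v^\delta$ of
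$$\widehat b_v\Big(\eta_v-\sum_{w\in\operatorname{ch}(v)}\delta_wZ_w\Big).$$
These variables are linear forms in the innovations, with variances $(1+o(1))s_v^2$. Only the one with $v=0$ involves $\xi_0$.

A kurtosis bound $\kappa\ge3$ is preserved under independent sums, and Lemma 3.4 supplies the density condition of Lemma 3.5. With $\mu^\delta=*_v\nu_v^\delta$, that lemma gives
$$\mathbb E\big[W_1(*_v\widehat\nu_v,\mu^\delta)\mid\delta\big]\le\big(5\kappa^{1/4}M^{1/2}+o(1)\big)\mathcal E.\tag{13}$$

**Slope error.** If $K=\{0\}$, then $\mu^\delta=\mu_{\mathsf Q_B}$ and we are done. Otherwise, let $Z_w'$ be copies of the $Z_w$, independent of one another and of the innovations. We have
$$\widehat b_v=1+\sum_{w\in K\setminus0,\;w\succeq v}\delta_w+O(|\delta|^2),\qquad\sum_{v\in K,\;v\preceq w}\eta_v=Z_w.$$
So $\mu^\delta$ is the law of
$$\sum_{v\in K}\widehat b_v\Big(\eta_v-\sum_{w\in\operatorname{ch}(v)}\delta_wZ_w'\Big)=Y+D_\delta+O(|\delta|^2),\qquad D_\delta=\sum_{w\in K\setminus0}\delta_w(Z_w-Z_w').$$

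Put $U=Y-\xi_0$. Since $\xi_0$ is independent of $(U,D_\delta)$, inequality (1) gives
$$W_1(\mu^\delta,\mu_{\mathsf Q_B})\le W_1(U+D_\delta,U)+O(|\delta|^2).$$
The distance on the right equals
$$\int\big|\mathbb E[\mathbf 1\{U+D_\delta\le y\}-\mathbf 1\{U\le y\}]\big|\,dy.$$
Replacing $\mathsf Q_B$ by $\mathsf P$, for the copies as well, changes it by $o(1)\,\mathbb E|D_\delta|=o(|\delta|)$.

Under $\mathsf P$, let $U$ have density $p$ and variance $\tau^2$, and put $g_w(y)=\mathbb E[Z_w\mid U=y]$. Lemma 3.6 yields
$$W_1(\mu^\delta,\mu_{\mathsf Q_B})\le\int\Big|\sum_w\delta_wg_w(y)\Big|\,p(y)\,dy+o(|\delta|).$$
By (12), the expectation of the right side over $\delta$, restricted to $|\delta|\le B^{-1/5}$, is at most
$$(1+o(1))\int\Big(\sum_{v\in K}\frac{s_v^2}{N_v}\sum_{w\in\operatorname{ch}(v)}\frac{g_w^2}{t_w}\Big)^{1/2}p\;+\;o(B^{-1/2}).\tag{14}$$

Fix $v$. At most two elements of $\operatorname{ch}(v)$ have $t_w>\tau^2/3$, and $\int g_w^2p\le t_w$ for every $w$. By Jensen's inequality, all such terms together contribute at most $\sqrt2\,\mathcal E$ to the integral in (14).

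Split the remaining elements of $\operatorname{ch}(v)$ into two groups, each of total variance at most $2\tau^2/3$. To do so, fill the first group until its variance reaches $\tau^2/3$ or no elements remain.

For either group $G$, put $H=\sum_{w\in G}Z_w$. The variable $U-H$ is independent of $(Z_w)_{w\in G}$ and has variance at least $\tau^2/3$. By Lemma 3.4, it has a density $f\le\sqrt6M/\tau$. Moreover,
$$p(y)g_w(y)=\mathbb E[Z_wf(y-H)].$$
The variables $Z_w/\sqrt{t_w}$, $w\in G$, are orthonormal. Bessel's inequality gives
$$p(y)^2\sum_{w\in G}\frac{g_w(y)^2}{t_w}\le\mathbb Ef(y-H)^2\le\frac{\sqrt6M}\tau\,p(y).$$
Sum over the two groups and over $v$, and apply (4). The remaining terms contribute at most
$$\mathcal E\,\big(2\sqrt6M/\tau\big)^{1/2}\int\sqrt p\le\big(4\sqrt6\,\pi M\big)^{1/2}\mathcal E.$$
Since $\sqrt2+(4\sqrt6\,\pi)^{1/2}<7$, the integral in (14) is at most $7M^{1/2}\mathcal E$.

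Combining this with (11) and (13), and using $\kappa\ge3$, we obtain
$$\limsup_{B\to\infty}\sqrt B\;\mathbb E_{\mathsf Q_B}W_1(\widehat\mu,\mu_{\mathsf Q_B})\le\sqrt3\,(5\kappa^{1/4}+7)M^{1/2}\Gamma\le18\,\kappa^{1/4}M^{1/2}\Gamma.$$
The laws $\mathsf Q_B$ were arbitrary, so the theorem follows. ∎
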